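# Connected Equitable Cake Division under Sign Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to cut a cake into connected pieces so that all agents obtain the same value, when valuations are continuous but may be non-additive and may take both signs. Such a division was known to exist under two unrelated hypotheses: the *some agent nonnegative* condition of Bhaskar, Sricharan and Vaish, and identical valuations, by a theorem of Avvakumov and Karasev. We prove a common generalization for any number of agents whose values depend only on their own pieces. In particular, if no interval is positive for one agent and negative for another, then every ordering of the agents admits a connected equitable division. The proof is elementary and also gives a polynomial-time analogue for indivisible items on a path. When values may depend on all the cuts, the general hypothesis guarantees an equitable division if and only if the number of agents is a prime power.

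## 1 Introduction

In the cake-cutting problem, the interval $[0,1]$ is shared among $n$ agents who value its parts differently. A division is *equitable* if every agent obtains the same value from her own piece [DS61], and it is *connected* if every piece is an interval. For nonnegative valuations, a connected equitable division exists in any prescribed left-to-right order of the agents [CDP13, AD15, Ch17, BSV24].

Many resources are not of this kind. A time slot or a strip of land has costs as well as returns. Its net value can have either sign, and need not be the sum of the values of its parts. Equitability can then be impossible, for example when one agent likes every interval and another dislikes every interval.

Two existence theorems allow valuations of both signs and any number of agents. Bhaskar, Sricharan and Vaish [BSV24] use Sperner's lemma to handle *some agent nonnegative* (SANN) instances, in which every division gives somebody a nonempty piece of nonnegative value. Their agents may differ, and may even have externalities. Avvakumov and Karasev [AK23] use equivariant topology to handle an arbitrary continuous valuation of intervals, but all agents must share it. Neither theorem contains the other.

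We show that one condition explains both. It asks only for agreement about the *signs* of intervals, and places no restriction on magnitudes.

**Our Contributions.** Call an instance a *some agent agrees* (SAA) instance if there is a reference valuation $f$ of intervals with the following property: in every division that does not give everyone value zero, some agent weakly agrees with a nonzero sign that $f$ assigns to her piece. SANN is the case where $f$ is the length. Identical valuations are covered by taking $f$ to be the common valuation.

- **Existence for every number of agents.** Every SAA instance with *local* valuations, where an agent's value depends only on her own piece, has a connected equitable division (Theorem 2). In particular, if no interval is positive for one agent and negative for another, such a division exists in every order (Corollary 1). It follows that a segment can be partitioned in any prescribed positive ratios with respect to any local valuation (Corollary 2). The theorem of [AK23] is the case of equal ratios.

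- **An elementary proof.** The proof rests on a congruence for triangular integer matrices and uses no fixed-point theorem or algebraic topology. It works directly with indivisible items on a path. If no connected bundle is positive for one agent and negative for another, it yields a connected allocation that is equitable up to one good and one chore, in any order and in polynomial time (Corollary 3).

- **The exact limit for externalities.** With *global* valuations, which may depend on all the cuts, every $n$-agent SAA instance has a connected equitable division if and only if $n$ is a prime power (Theorems 3 and 4). For every other $n$, there is an instance with identical local valuations whose equitable divisions can all be destroyed by arbitrarily small externalities that change no sign.

### Related Work

Existence for nonnegative valuations was proved by Cechlárová et al. [CDP13], Aumann and Dombb [AD15] and Chèze [Ch17]. The local and global models that we use are those of [BSV24], whose theorem holds for global valuations and all $n$. Theorem 2 contains its local case, and the general case also follows from our degree formula (Remark 1).

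The equipartition theorem of [AK23] underlies the fairness guarantees of Bogomolnaia and Moulin [BM19]. Its proof treats the prime factors of $n$ one at a time, by means of the multivalued functions of Akopyan et al. [AAK18]. We borrow this prime-by-prime induction. In [AK23], each step uses a cyclic symmetry among identical agents. Our step is a matrix product, which makes sense for different agents and depends only on sign data.

Prime powers also appear in envy-free division. Following Segal-Halevi [SH18] and Meunier and Zerbib [MZ19], Avvakumov and Karasev [AK21] showed that, for general preferences that may favor an empty piece, a connected envy-free division is guaranteed exactly when $n$ is a prime power. Section 5 follows their idea of controlling a degree by binomial coefficients, and the congruence behind Theorem 3 is essentially theirs. Their counterexamples need not respect any assignment of signs to intervals. Ours must, so the degree has to vanish separately on each component of the region where all pieces have the same sign.

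For items on a path, Misra et al. [MSVV21] obtain equitability up to one good for monotone valuations. Bilò et al. [BLV26] obtain equitability up to one good and one chore when all valuations are nonnegative or all are nonpositive. They also show that two removals can be necessary for four identical agents. As reported in [BLV26], Dupré la Tour and Igarashi proved the same guarantee for identical valuations of both signs. Corollary 3 contains the nonnegative, nonpositive and identical cases.

## 2 Preliminaries

### 2.1 Cake-Cutting

**Model.** There are $n\ge2$ agents, indexed from left to right. A *cut-set* is a point $x=(x_1,\dots,x_{n-1})$ with $0=x_0\le x_1\le\dots\le x_{n-1}\le x_n=1$. The cut-sets form a simplex $\Delta\subset\mathbb R^{n-1}$. Agent $i$ receives $A_i^x=[x_{i-1},x_i]$, which is called *empty* if $x_{i-1}=x_i$.

**Valuations.** A *global valuation* of agent $i$ is a continuous function $v_i:\Delta\to\mathbb R$ that vanishes whenever $A_i^x$ is empty. A *local valuation* is a continuous real function $f(a,b)$ on $\{0\le a\le b\le1\}$ with $f(a,a)=0$. We also write $f(A)$ for $A=[a,b]$. A local valuation $v_i$ of agent $i$ is viewed as a global one by setting $v_i(x)=v_i(A_i^x)$. An *instance* is a profile $v=(v_1,\dots,v_n)$, and $\mathbf f$ denotes the instance in which every agent has the local valuation $f$.

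**Equitability.** A cut-set $x$ is *equitable* if $v_1(x)=\dots=v_n(x)$.

**SAA instances.** An instance $v$ is *SAA with reference $f$*, where $f$ is a local valuation, if for every cut-set $x$ with $v(x)\neq(0,\dots,0)$ there is an agent $i$ such that
$$f(A_i^x)\ne0\qquad\text{and}\qquad v_i(x)\,f(A_i^x)\ge0 .$$
If such an instance has no equitable cut-set, then
$$(1-\lambda)\,v(x)+\lambda\,\mathbf f(x)\ne(0,\dots,0)\qquad\text{for all }x\in\Delta,\ \lambda\in[0,1].\tag{1}$$
Indeed, $v(x)$ is nonzero because $x$ is not equitable, and for $\lambda>0$ the coordinate of the agreeing agent is nonzero.

### 2.2 Items on a Path

Let items $1,\dots,m$ lie on a path, where $m\geq1$. A *bundle* is either the empty set or a set $(a,b):=\{a+1,\dots,b\}$ with $0\le a<b\le m$. An *allocation* is a partition of the path into bundles $A_1,\dots,A_n$, from left to right.

Let $w$ be a real function on bundles. The *range* $\operatorname{rg}(w,A)$ of a nonempty bundle is the smallest closed interval that contains three numbers: the value of $A$, its value without its leftmost item, and its value without its rightmost item. We set $\operatorname{rg}(w,\emptyset)=\{w(\emptyset)\}$.

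### 2.3 Degree

The following facts are needed only in Section 5. Let $\Omega\subset\mathbb R^d$ be bounded and open. A continuous map $\psi:\Omega\to\mathbb R^d$ with compact zero set has a Brouwer degree $\deg(\psi,\Omega)\in\mathbb Z$.

**Proposition 1** (see [De85, GP74]).

(a) *The degree is zero if $\psi$ has no zeros. It is additive over finitely many disjoint open subsets that together contain all the zeros.*

(b) *If $O\subset\mathbb R^d\times[0,1]$ is bounded and relatively open, and $\Psi:O\to\mathbb R^d$ is continuous with compact zero set, then the degree of $\Psi(\cdot,t)$ on the slice of $O$ at $t$ does not depend on $t$.*

(c) *If $h:\Omega\to(0,1)^d$ is smooth and proper, with bounded Jacobian determinant, then $\deg(h-z,\Omega)$ is the integral of that determinant over $\Omega$, for every $z\in(0,1)^d$.*

(d) *If $d\ge2$, $\Omega$ is connected and $\deg(\psi,\Omega)=0$, then some continuous map without zeros agrees with $\psi$ outside a compact subset of $\Omega$.*

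Part (d) is Hopf's extension theorem, applied to a compact connected smooth domain in $\Omega$ that has the zeros in its interior.

We also use a standard consequence of Lucas's theorem: the greatest common divisor of $\binom n1,\dots,\binom n{n-1}$ is $p$ if $n$ is a power of the prime $p$, and is $1$ otherwise.

## 3 Existence of a Connected Equitable Allocation

We work with items on a path and pass to the cake at the end. For a given level, we record in a matrix which bundles an agent values above that level. We merge the $n$ matrices into a single bit, which can change only when some allocation brings all agents to the level together. A second bit does the same for the negated valuations. If no suitable allocation exists, then both bits are $0$ for the reference valuation. A congruence will show that they sum to $1$.

**Tables.** A *table* is a strictly upper triangular integer matrix indexed by $\{0,\dots,m\}$, that is, an integer function on nonempty bundles. For sets $\mathcal A,\mathcal B$ of nonempty bundles, let
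$$\mathcal A\mathcal B=\{(a,b): (a,y)\in\mathcal A\text{ and }(y,b)\in\mathcal B\text{ for some }y\},$$
and let $\mathcal A^{\le k}=\mathcal A\cup\mathcal A^2\cup\dots\cup\mathcal A^k$. If tables $S$ and $T$ are supported on $\mathcal A$ and $\mathcal B$, then their matrix product $ST$ is supported on $\mathcal A\mathcal B$.

Let $J$ be the table equal to $1$ on all nonempty bundles. Let $E$ be the table equal to $1$ on singletons and $0$ elsewhere, and put $D=I-E$, where $I$ is the identity matrix. For a table $S$, both $SD$ and $DS$ are tables, and for $a<b$,
$$(SD)(a,b)=S(a,b)-S(a,b-1),\qquad (DS)(a,b)=S(a,b)-S(a+1,b).$$
In particular, $JD=DJ=E$. We define an associative product of tables by
$$S*T=SDT .$$

A table $S$ is *$\mathcal A$-flat* if $SD$ and $DS$ are supported on $\mathcal A$. In words, deleting an end item from a bundle outside $\mathcal A$ does not change the entry. We write $S\sim_{\mathcal A}T$ if both tables are $\mathcal A$-flat and they agree outside $\mathcal A$.

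**Merging.** For a prime $p$, define $\theta_p^+,\theta_p^-:\mathbb Z\to\{0,1\}$ by
$$\theta_p^+(z)=1\iff z\not\equiv0\pmod p,\qquad\quad \theta_p^-(z)=1\iff z\equiv1\pmod p .$$
Both vanish at $0$, so they act entrywise on tables. Set $M_1^\pm(S)=S$. For $n>1$, write $n=pk$ with $p$ the smallest prime factor of $n$, and set
$$M_n^\pm(S_1,\dots,S_n)=M_k^\pm(U_1,\dots,U_k),\qquad U_j=\theta_p^\pm\big(S_{(j-1)p+1}*\dots*S_{jp}\big).$$

**Lemma 1.** *If $S_i\sim_{\mathcal A_i}T_i$ for $i=1,\dots,n$, then $M_n^\pm(S_1,\dots,S_n)\sim_{\mathcal A_1\cdots\mathcal A_n}M_n^\pm(T_1,\dots,T_n)$.*

*Proof.* We have
$$(S_1*S_2)D=(S_1D)(S_2D),\qquad D(S_1*S_2)=(DS_1)(DS_2),$$
and likewise for $T_1*T_2$. Moreover,
$$S_1*S_2-T_1*T_2=(S_1-T_1)(DS_2)+(T_1D)(S_2-T_2).$$
All right-hand sides are supported on $\mathcal A_1\mathcal A_2$, so $S_1*S_2\sim_{\mathcal A_1\mathcal A_2}T_1*T_2$. Applying $\theta_p^\pm$ preserves equalities between entries, and therefore preserves every relation $\sim_{\mathcal A}$. The maps $M_n^\pm$ are composed of these two operations. ∎

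The next lemma is the key step. It says that merging preserves complementarity.

**Lemma 2.** *Suppose that $\mathcal A$ contains all singletons, and that $G$ and $B$ are $\mathcal A$-flat tables with $G+B=J$ outside $\mathcal A$. Then*
$$M_n^+(G,\dots,G)+M_n^-(B,\dots,B)=J\qquad\text{outside }\mathcal A^{\le n}.$$

*Proof.* We use induction on $n$. The case $n=1$ is the hypothesis. Let $n=pk$ as above.

Since $\mathcal A$ contains the singletons, $J$ is $\mathcal A$-flat, so $G\sim_{\mathcal A}J-B$. By the proof of Lemma 1, $G^{*p}=(J-B)^{*p}$ outside $\mathcal A^p$. Expand $(J-B)^{*p}$ into $2^p$ signed words $W_1*\dots*W_p$ with letters $J$ and $B$. The commutator
$$J*B-B*J=EB-BE=BD-DB$$
is supported on $\mathcal A$. Exchanging two different letters in positions $j$ and $j+1$ changes a word by
$$\pm(W_1D)\cdots(W_{j-1}D)\,(BD-DB)\,(DW_{j+2})\cdots(DW_p),$$
which is supported on $\mathcal A^{p-1}$. Thus, outside $\mathcal A^{\le p}$, the $\binom pj$ words with $j$ letters $B$ all agree. Since $p$ divides $\binom pj$ for $0<j<p$, and $(-1)^p\equiv-1 \pmod p$, we get
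$$G^{*p}\equiv J^{*p}-B^{*p}\pmod p\qquad\text{outside }\mathcal A^{\le p}.$$

The table $J^{*p}=E^{p-1}J$ equals $1$ on every bundle with at least $p$ items, and all smaller nonempty bundles lie in $\mathcal A^{\le p}$. Hence $G^{*p}+B^{*p}\equiv1\pmod p$ on every nonempty bundle outside $\mathcal A^{\le p}$. On such a bundle, $G^{*p}\equiv0$ exactly when $B^{*p}\equiv1$.

It follows that $G'=\theta_p^+(G^{*p})$ and $B'=\theta_p^-(B^{*p})$ satisfy $G'+B'=J$ outside $\mathcal A^{\le p}$. They are $\mathcal A^{\le p}$-flat by Lemma 1. Now apply the induction hypothesis for $k$ to $G'$, $B'$ and $\mathcal A^{\le p}$, and note that $(\mathcal A^{\le p})^{\le k}=\mathcal A^{\le n}$. ∎

Let $\mathcal W$ be the space of tuples $w=(w_1,\dots,w_n)$ of real functions on bundles with $w_i(\emptyset)\le0$. Call $w$ *tied* if some allocation satisfies $0\in\operatorname{rg}(w_i,A_i)$ for all $i$. Let $[w_i]$ be the $0/1$ table of the bundles on which $w_i>0$, and let $\mathcal A(w_i)$ be the set of nonempty bundles $A$ with $0\in\operatorname{rg}(w_i,A)$. The two bits are
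$$\mu^\pm(w)=M_n^\pm([w_1],\dots,[w_n])(0,m).$$

**Lemma 3.** *For $w\in\mathcal W$, each table $[w_i]$ is $\mathcal A(w_i)$-flat. The bits $\mu^+$ and $\mu^-$ are constant along every continuous path in $\mathcal W$ that contains no tied tuple.*

*Proof.* Say that a $0/1$ table *fits* $w_i$ if it equals $1$ where $w_i>0$ and $0$ where $w_i<0$. In such a table, an entry $1$ implies $w_i\ge0$ and an entry $0$ implies $w_i\le0$. This also holds for the diagonal entries, read as the empty bundle. So if deleting an end item of $A$ changes the entry, then $A\in\mathcal A(w_i)$. Thus every fitting table, including $[w_i]$, is $\mathcal A(w_i)$-flat. Two fitting tables can differ only where $w_i=0$, so they are related by $\sim_{\mathcal A(w_i)}$.

There are finitely many bundles, so $[w_i']$ fits $w_i$ for all $w'$ close to $w$. If $w$ is not tied, then $(0,m)\notin\mathcal A(w_1)\cdots\mathcal A(w_n)$, and Lemma 1 gives $\mu^\pm(w')=\mu^\pm(w)$. The bits are therefore locally constant along the path, and hence constant. ∎

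**Theorem 1.** *Let $v_1,\dots,v_n$ and $f$ be arbitrary real functions on the bundles of a path, all vanishing on the empty bundle. There is an allocation for which at least one of the following holds.*

(i) *The ranges $\operatorname{rg}(v_i,A_i)$, $i=1,\dots,n$, have a common point.*

(ii) *For some $\lambda\in(0,1]$, we have $0\in\operatorname{rg}\big((1-\lambda)v_i+\lambda f,\,A_i\big)$ for all $i$.*

*Proof.* Suppose not. Let $C$ exceed every $|v_i(A)|$. Consider the path in $\mathcal W$ that first runs through $(v_i-c)_i$ as $c$ decreases from $C$ to $0$, and then through $((1-\lambda)v_i+\lambda f)_i$ as $\lambda$ increases from $0$ to $1$. A tied tuple on the first part would give (i), and one on the second part with $\lambda>0$ would give (ii). So no tuple on the path is tied. All tables vanish at its start, and Lemma 3 gives $\mu^+(f,\dots,f)=0$.

Conditions (i) and (ii) are unchanged when all the functions are negated. The same argument therefore gives $\mu^-(-f,\dots,-f)=0$.

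Let $\mathcal A=\mathcal A(f)=\mathcal A(-f)$. This set contains all singletons, because $f(\emptyset)=0$. It also contains every nonempty bundle on which $f$ vanishes. Hence Lemma 2 applies to $G=[f]$ and $B=[-f]$. The two bits do not sum to $1$, so $(0,m)\in\mathcal A^{\le n}$. Thus the items can be split into at most $n$ bundles from $\mathcal A$. Giving empty bundles to the remaining agents yields (ii) with $\lambda=1$, a contradiction. ∎

**Theorem 2.** *For any number of agents, every SAA instance with local valuations has an equitable cut-set.*

*Proof.* Let $f$ be the reference valuation, and suppose that there is no equitable cut-set. Divide the cake into $m$ intervals of equal length, treat them as items, and apply Theorem 1. This gives a cut-set $x^m$.

By uniform continuity, deleting an end item changes any of $v_1,\dots,v_n,f$ by at most some $\omega_m$, where $\omega_m\to0$. In case (i), the numbers $v_i(x^m)$ differ by at most $2\omega_m$. In case (ii), all coordinates of $(1-\lambda_m)v(x^m)+\lambda_m\mathbf f(x^m)$ are at most $\omega_m$ in absolute value, for some $\lambda_m\in(0,1]$.

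One of the two cases occurs for infinitely many $m$. Pass to a convergent subsequence. In case (i) the limit is equitable, and in case (ii) it violates (1). Both are contradictions. ∎

## 4 Subclasses of SAA Instances

For $f(a,b)=b-a$, the SAA condition is exactly the SANN condition. The choice $f(a,b)=a-b$ gives its nonpositive counterpart. We now turn to a class that does not depend on the order of the agents.

**Sign-consistent instances.** Local valuations $v_1,\dots,v_n$ are *sign-consistent* if $v_i(A)\,v_j(A)\ge0$ for every interval $A$ and all agents $i,j$. For items on a path, the same definition applies with bundles in place of intervals.

Nonnegative, nonpositive and identical valuations are all sign-consistent. So are the valuations $v_i(A)=(|A|-\frac34)\,\nu_i(A)$, where the $\nu_i$ are arbitrary finite measures with positive densities. These describe agents with different tastes and a common break-even size. In no order do they satisfy SANN or its nonpositive counterpart.

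**Corollary 1.** *Sign-consistent local valuations admit a connected equitable division in every order of the agents.*

*Proof.* Fix an order and let $f=\sum_jv_j$. Whenever $v_i(A)\ne0$, the value $f(A)$ is nonzero and has the same sign. So the instance is SAA with reference $f$, and Theorem 2 applies. ∎

Taking $v_i=f/w_i$ gives a version of the equipartition theorem with entitlements.

**Corollary 2.** *For every local valuation $f$ and all $w_1,\dots,w_n>0$, there are a cut-set $x$ and a real number $c$ with $f(A_i^x)=c\,w_i$ for all $i$.*

An allocation of items on a path is *equitable up to one good and one chore* [BLV26] if, for all $i$ and $j$, the inequality $v_i(A_i)\ge v_j(A_j)$ holds after deleting at most one end item from each of the two bundles.

**Corollary 3.** *For sign-consistent valuations on a path of $m$ items, with $v_i(\emptyset)=0$, every order of the agents admits an allocation that is equitable up to one good and one chore. It can be found with $O(n^2m^4)$ value queries and comparisons.*

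*Proof.* Apply Theorem 1 with $f=\sum_jv_j$. Wherever $v_i$ is nonzero, $(1-\lambda)v_i+\lambda f$ has the same strict sign. So (ii) implies $0\in\operatorname{rg}(v_i,A_i)$ for all $i$, and in either case the ranges have a common point $c$. Then $\max\operatorname{rg}(v_i,A_i)\ge c\ge\min\operatorname{rg}(v_j,A_j)$, which is the required guarantee.

We may take $c$ to be an endpoint of a range, and hence one of the $O(nm^2)$ bundle values. For each candidate $c$, use dynamic programming, in the spirit of [BLV26]. For $i=1,\dots,n$, compute which prefixes of the path can be allocated to the first $i$ agents with $c$ in all their ranges. This takes $O(nm^2)$ steps per candidate. ∎

**Example 1 (Agreement on the whole cake is not enough).** Let $v_1(A)=v_2(A)=|A|\,(|A|-\frac34)$ and $v_3(A)=|A|$. All three agents value the whole cake positively. A common value cannot be negative, because of agent 3. It cannot be positive, since two pieces would be longer than $\frac34$. It cannot be zero, since two lengths from $\{0,\frac34\}$ would have to sum to $1$. So no order admits a connected equitable division.

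## 5 Global Valuations

The matrix product in Section 3 relies on each value depending on only two adjacent cuts. In this section we determine what remains true without that assumption.

Call an instance $v$ *nondegenerate* if $v(x)\ne(0,\dots,0)$ for all $x$. For such an instance, put
$$P(v)=\{x: v_i(x)>0\text{ for all }i\},\qquad \psi_v=(v_i-v_n)_{i<n},\qquad g(v)=\deg(\psi_v,P(v)).$$
The set $P(v)$ is open and lies in the interior of $\Delta$. The zeros of $\psi_v$ in it form the compact set $\{x: v_1(x)=\dots=v_n(x)\ge0\}$. By Proposition 1, $g$ is constant along paths of nondegenerate instances, and $g(v)=0$ if $v$ has no equitable cut-set.

### 5.1 Prime Powers

**Lemma 4.** *Let $\eta>0$ satisfy $\max_i|v_i(x)|>\eta$ for all $x\in\Delta$. Let $h_1,\dots,h_n:\Delta\to[0,1]$ be smooth, with $h_i=1$ where $v_i>\eta$, and $h_i=0$ where $v_i<-\eta$ or $A_i^x$ is empty. Then*
$$g(v)=\int_\Delta h_n\,\det\big(\partial h_i/\partial x_k\big)_{i,k<n}\,dx .$$

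*Proof.* Write $h=(h_1,\dots,h_{n-1})$. If $h(x)\in(0,1)^{n-1}$, then $|v_i(x)|\le\eta$ for all $i<n$, so $|v_n(x)|>\eta$. Let
$$\Omega=\{x: h(x)\in(0,1)^{n-1},\ v_n(x)>\eta\},$$
an open subset of the interior of $\Delta$. The condition $v_n(x)>\eta$ can be replaced here by the closed condition $v_n(x)\ge0$, so $h:\Omega\to(0,1)^{n-1}$ is proper.

On $\Omega$ we have $h_n=1$. At any other interior point the integrand vanishes, because either some $h_i$ with $i<n$ has an extremum there or $h_n=0$. By Proposition 1(c), the integral equals $\deg(h-(\frac12,\dots,\frac12),\Omega)$.

Define an instance $w$ by
$$w_i=h_i+\min(0,v_i+\eta)\quad(i<n),\qquad w_n=\tfrac12\big(h_n+\min(0,v_n+\eta)\big).$$
Where $|v_i|>\eta$, the functions $w_i$ and $v_i$ have the same strict sign. So every instance on the segment from $v$ to $w$ is nondegenerate, and $g(v)=g(w)$.

On $P(w)$ all the minima above vanish. A zero of $\psi_w$ in $P(w)$ therefore has $h_i=h_n/2\in(0,\frac12]$ for all $i<n$, and so lies in $\Omega$. Finally, $\Omega\subset P(w)$, and $\psi_w=h-(\frac12,\dots,\frac12)$ on $\Omega$. Proposition 1(a) completes the proof. ∎

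Let $f$ be a local valuation such that $\mathbf f$ is nondegenerate. Fix $\eta>0$ with $\max_i|f(A_i^x)|>\eta$ for all $x$. Choose a smooth function $\beta(a,b)$ with values in $[0,1]$ that vanishes near the diagonal $a=b$, equals $1$ where $f<-\eta$, and equals $0$ where $f>\eta$.

Let $H_s$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[s,\infty)$. Put
$$\chi_s(a,b)=H_s(b-a)-\beta(a,b).$$
For small $s>0$ and $0\le a\le b\le 1$, this function takes values in $[0,1]$, vanishes on the diagonal, equals $1$ where $f>\eta$, and equals $0$ where $f<-\eta$. Thus $\chi_s$ and $\beta$ are smoothed indicators of the positive and the negative intervals.

For a smooth function $\phi(a,b)$ that vanishes on the diagonal, let $\phi'$ be its derivative in $b$. Define $I_0[\phi]=1$ and
$$I_k[\phi](a)=\int_{a=y_0\le y_1\le\dots\le y_k\le1}\ \prod_{i=1}^k\phi'(y_{i-1},y_i)\,dy_1\cdots dy_k .$$
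We abbreviate $b_j(a)=I_j[\beta](a)$.

**Lemma 5.** *For $a\in[0,1)$ and $k\ge1$, with bounded convergence,*
$$\lim_{s\to0}I_k[\chi_s](a)=\sum_{j=0}^k(-1)^j\binom kj\,b_j(a).\tag{2}$$
*The numbers $b_0(0),\dots,b_n(0)$ are integers, $b_n(0)=g(-\mathbf f)$, and*
$$g(\mathbf f)=\sum_{j=0}^n(-1)^j\binom nj\,b_j(0).\tag{3}$$

*Proof.* Use the lengths $\ell_i=y_i-y_{i-1}$ as variables, and expand the product using $\chi_s'(y_{i-1},y_i)=H_s'(\ell_i)-\beta'(y_{i-1},y_i)$. Consider a term in which a given set of $j$ factors contributes $-\beta'$. Integrating over those $j$ lengths gives a bounded function of the other lengths. This function does not depend on $s$, is continuous at the origin, and equals $(-1)^jb_j(a)$ there. The other factors are probability densities on $[0,s]$. So the term tends to $(-1)^jb_j(a)$, which proves (2).

Apply Lemma 4 to $\mathbf f$ with $h_i=\chi_s(x_{i-1},x_i)$. The Jacobian matrix is triangular, and $h_n=\int_{x_{n-1}}^1\chi_s'(x_{n-1},y)\,dy$. Hence $g(\mathbf f)=I_n[\chi_s](0)$ for all small $s$, and (3) follows from (2).

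A division into $j\le n$ pieces can be padded with empty pieces, so it too has a piece with $|f|>\eta$. For $2\le j\le n$, Lemma 4 with $h_i=\beta(x_{i-1},x_i)$ therefore shows that $b_j(0)$ is the value of $g$ for $j$ agents with valuation $-f$. Finally, $b_1(0)=\beta(0,1)\in\{0,1\}$ and $b_0(0)=1$. ∎

**Theorem 3.** *If $n$ is a prime power, then every $n$-agent SAA instance with global valuations has an equitable cut-set.*

*Proof.* Suppose that $v$ has reference $f$ and no equitable cut-set. By (1), $g(\mathbf f)=g(v)=0$ and $g(-\mathbf f)=g(-v)=0$. If $n$ is a power of $p$, then (3) gives $g(\mathbf f)\equiv1+(-1)^ng(-\mathbf f)\pmod p$, a contradiction. ∎

**Remark 1.** For $f(a,b)=b-a$ we may take $\beta=0$, so $g(\mathbf f)=1$ for every $n$. This recovers the theorem of [BSV24] for SANN instances with global valuations.

### 5.2 All Other Numbers of Agents

For the rest of this section, $n$ is not a prime power, so $n\ge6$. We construct a local valuation $f$ such that no division has only negative pieces, and such that the degree vanishes on each component of $P(\mathbf f)$. An interval $[a,b]$ is identified with the point $(a,b)$ of the plane.

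**Chains.** Fix $0<\alpha_1<\alpha_2<\alpha_3<\gamma<1$. A *chain* with origin $r\in\{1,2\}$ and length $k\ge1$ is a sequence $\alpha_r=z_0<z_1<\dots<z_k=\gamma$, together with a sign $\sigma\in\{+1,-1\}$. Its inner points lie in $(\alpha_3,\gamma)$ and belong to no other chain.

Given integers $e_{r,k}$, we take $|e_{r,k}|$ chains of origin $r$ and length $k$, each with the sign of $e_{r,k}$. We choose these integers so that
$$1-n+\binom n2+\sum_k(-1)^k\binom n{k+2}(e_{1,k}-e_{2,k})=0,\qquad \sum_k(-1)^{k+1}\binom{n-1}{k+1}e_{2,k}=0.\tag{4}$$
This is done as follows, with all unmentioned integers equal to zero.

- For $n=6$, take $e_{2,1}=e_{2,2}=1$ and $e_{1,2}=-1$. The equations read $10+20-30=0$ and $10-10=0$.
- For $n\ge7$, the numbers $\binom n4,\dots,\binom n{n-1}$ include, by symmetry, all $\binom nj$ with $0<j<n$. Their greatest common divisor is therefore $1$, and (4) can be solved using only $e_{1,2},\dots,e_{1,n-3}$.

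In both cases every chain has length at most $n-3$. There is at most one chain of length $1$, and its sign is $+1$.

**Boxes.** The *sites* are $0,1,\alpha_1,\alpha_2,\alpha_3,\gamma$ and the inner points of the chains. Choose $\delta>0$ so that distinct sites are more than $10\delta$ apart. A chain of length $k$ has boxes $L_q\times R_q$ for $q=1,\dots,k$, where
$$L_q=(z_{q-1}-2\delta,\ z_{q-1}+2\delta),\qquad R_q=(z_q-\delta,\ z_q+3\delta).$$
The one exception is that $R_1=(z_1-3\delta,\ z_1+\delta)$ if the chain has sign $-1$. We add three *frame boxes*,
$$(-1,\delta)\times(\alpha_1,\alpha_2),\qquad(-1,\delta)\times(\alpha_3,2),\qquad(-1,\gamma)\times(1-\delta,2).$$

Let $Q$ be the union of all these open boxes. It lies in the region $b-a>5\delta$. Let $d_Q$ be the distance to $\partial Q$ in the maximum norm, taken with a negative sign inside $Q$. Define
$$f(a,b)=\min\{b-a,\ d_Q(a,b)\}.$$
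This is a local valuation. A nonempty interval has negative value in $Q$, value zero on $\partial Q$, and positive value elsewhere.

Let $X$ and $Y$ be the sets of endpoints of the first and of the second factors of the boxes, respectively. The sets $X$, $Y$ and $\{0,1\}$ are pairwise disjoint, and distinct points of their union are at least $\delta$ apart.

**Lemma 6.** *The instance $\mathbf f$ is nondegenerate, and no cut-set gives all $n$ pieces negative value.*

*Proof.* A nonempty interval $[a,b]$ of value zero has $a\in X$ or $b\in Y$. Suppose that all pieces have value zero, and discard the empty ones. The first piece starts at $0\notin X$, so it ends in $Y$. The next piece then starts outside $X$, so it also ends in $Y$. Continuing gives $1\in Y$, which is false.

Now suppose that all $n$ pieces lie in $Q$. Every cut then exceeds $\alpha_1$, because it ends a piece in $Q$, and is below $\gamma$, because it starts one. So none of the $n-2$ middle pieces lies in a frame box. Among the first factors of chain boxes, $R_q$ meets only $L_{q+1}$ of the same chain, if that box exists. The middle pieces thus lie in consecutive boxes of a single chain. But no chain has $n-2$ boxes. ∎

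In $P(\mathbf f)$ we have $x_{n-1}>\gamma$, and $x_1$ lies in $(0,\alpha_1)$ or in $(\alpha_2,\alpha_3)$. Let $P_1$ and $P_2$ be the two corresponding open parts of $P(\mathbf f)$.

**Lemma 7.** *The sets $P_1$ and $P_2$ are connected.*

*Proof.* We first push the cuts away from the sites. Let $\tau$ be the strictly increasing map that, for each site $z$, sends $(z-5\delta,z)$ affinely onto $(z-5\delta,z-4\delta)$ and $[z,z+5\delta)$ affinely onto $[z+4\delta,z+5\delta)$, and that fixes all other points. Starting from $x\in P_r$, move every cut $x_i$ with $1\le i<n$ linearly to $\tau(x_i)$, all at the same time. The cuts remain strictly increasing and stay in $(0,1)$.

Let $S$ be the closure of a factor of a box. By construction, if an endpoint of $S$ is within $5\delta$ of a site, then $S$ contains that site. Since $S$ is convex, a cut that moves away from its site cannot enter $S$. So no piece enters $\overline Q$, and the motion stays in $P_r$. At its end, every cut is at distance at least $4\delta$ from every site.

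Next, take two cut-sets in $P_r$ with this property. Join each of them to their coordinatewise maximum by raising one cut at a time, in the order $x_{n-1},\dots,x_1$. The cuts remain strictly increasing and stay in $[4\delta,1-4\delta]$. Also, $x_1$ stays in its interval and $x_{n-1}$ stays above $\gamma$. So no piece meets a closed frame box. A piece in a closed chain box needs two cuts within $3\delta$ of sites, but only the moving cut can be that close. Hence this motion also stays in $P_r$. ∎

**Lemma 8.** $\deg(\psi_{\mathbf f},P_1)=\deg(\psi_{\mathbf f},P_2)=0$.

*Proof.* Let $\kappa$ be a smooth probability density supported in $[-\rho,\rho]$, where $0<\rho<\min(\eta,\delta/4)$. In Lemma 5 we may take $\beta$ to be the convolution of the indicator of $Q$ with $\kappa(a)\kappa(b)$.

Let $a\in\{0\}\cup(Y\cap[0,1])$. Put $\operatorname{jump}(a,y)=+1$ if the upward vertical line through $a$ enters $Q$ at height $y$, put $\operatorname{jump}(a,y)=-1$ if it leaves $Q$ there, and put $\operatorname{jump}(a,y)=0$ otherwise. No point of $X$ is within $2\rho$ of $a$. So for $|a'-a|\le\rho$,
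$$\beta'(a',b)=\sum_{y\in Y}\operatorname{jump}(a,y)\,\kappa(b-y).$$
We also have $b_{j+1}(a')=\int_{a'}^1\beta'(a',y)\,b_j(y)\,dy$. By induction on $j$, each $b_j$ is constant within distance $\rho$ of every such point $a$. The generating functions $Z_a=\sum_jb_j(a)\,t^j$ therefore satisfy
$$Z_a=1+t\sum_{y\in Y,\ y<1}\operatorname{jump}(a,y)\,Z_y .$$

For $a>\gamma$ this gives $Z_a=1$. For $a\in Y$ with $a<\gamma$, the third frame box contributes $t$, so
$$Z_a=1+t+\sum t\,(Z_{\inf R}-Z_{\sup R}),$$
where the sum is over the chain boxes $L\times R$ with $a\in L$.

The last box of a chain contributes $t\,((1+t)-1)=t^2$ to this sum. For an earlier box $L_q\times R_q$, both endpoints of $R_q$ are below $\gamma$, and exactly one of them lies in $L_{q+1}$. So its contribution is $\pm t$ times that of the next box. The minus sign occurs only for the first box of a chain of sign $-1$. The first box of a chain of length $k$ and sign $\sigma$ thus contributes $\sigma t^{k+1}$. We obtain
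$$Z_{\alpha_r}=1+t+\sum_ke_{r,k}\,t^{k+1}\quad(r=1,2),\qquad Z_{\alpha_3}=1+t,$$
$$Z_0=1+t\,(Z_{\alpha_1}-Z_{\alpha_2}+Z_{\alpha_3})=1+t+t^2+\sum_k(e_{1,k}-e_{2,k})\,t^{k+2}.$$
By (3) and the first equation of (4), $g(\mathbf f)=0$. So the two degrees sum to zero.

To isolate $P_2$, let $\tilde v$ be obtained from $\mathbf f$ by replacing the value of agent 1 with $-|f(0,x_1)|$ when $x_1\le\alpha_2$. Then $P(\tilde v)=P_2$, and $g(\tilde v)=\deg(\psi_{\mathbf f},P_2)$.

Apply Lemma 4 to $\tilde v$ with $h_i=\chi_s(x_{i-1},x_i)$, except that $h_1=0$ for $x_1\le(\alpha_1+\alpha_2)/2$. For small $s$, this $h_1$ is smooth, with derivative $\kappa(x_1-\alpha_2)-\kappa(x_1-\alpha_3)$. Hence
$$g(\tilde v)=\int\big(\kappa(y-\alpha_2)-\kappa(y-\alpha_3)\big)\,I_{n-1}[\chi_s](y)\,dy .$$
Letting $s\to0$ and using (2) gives
$$g(\tilde v)=\sum_j(-1)^j\binom{n-1}j\big(b_j(\alpha_2)-b_j(\alpha_3)\big)=\sum_k(-1)^{k+1}\binom{n-1}{k+1}e_{2,k}.$$
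This is zero by the second equation of (4). ∎

**Theorem 4.** *Suppose that $n$ is not a prime power. There is a local valuation $F$ with $F(0,1)>0$ such that, for every $\varepsilon\in(0,1)$, some $n$-agent instance $v$ with global valuations satisfies*
$$|v_i(x)-F(A_i^x)|\le\varepsilon\,|F(A_i^x)|\qquad\text{for all }i\text{ and }x,$$
*and has no equitable cut-set. This instance is SAA with reference $F$.*

*Proof.* By Lemmas 7 and 8, Proposition 1(d) applies on $P_1$ and on $P_2$. It gives a continuous map $\varphi:P(\mathbf f)\to\mathbb R^{n-1}$ without zeros that agrees with $\psi_{\mathbf f}$ outside a nonempty compact set $K\subset P(\mathbf f)$. Put $\varphi_n=0$, and define
$$u_i(x)=\varphi_i(x)-\min_j\varphi_j(x)+\min_jf(A_j^x)\qquad\text{for }x\in P(\mathbf f).$$
Outside $K$ this equals $f(A_i^x)$, so we can extend $u$ continuously to $\Delta$ by $u=\mathbf f$.

The instance $u$ has no equitable cut-set in $P(\mathbf f)$, because $\psi_u=\varphi$ there. An equitable cut-set outside $P(\mathbf f)$ would have common value at most zero, which Lemma 6 excludes.

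It remains to make the externalities small. Let $c>0$ be the minimum of $\min_jf(A_j^x)$ over $K$. On $K$, all the $u_i(x)$ and $f(A_i^x)$ are at least $c$. Therefore $\min(u_i(x),c)=\min(f(A_i^x),c)$ on all of $\Delta$. Define
$$F=-\min(f,c),\qquad v_i=-\min(u_i,c)-\varepsilon'\max(u_i-c,0),$$
where $\varepsilon'>0$. Each $v_i$ is the same strictly decreasing function of $u_i$, so $v$ has no equitable cut-set.

The difference $v_i(x)-F(A_i^x)$ is nonzero only where $|F(A_i^x)|=c$. For small $\varepsilon'$, it is at most $\varepsilon c$ in absolute value. This proves the displayed inequality, which implies that $v_i(x)$ always has the same sign as $F(A_i^x)$. So $v$ is SAA with reference $F$. Finally, $F(0,1)>0$ because $(0,1)\in Q$. ∎

If every agent assigns the value $v_i(x)$ to the $i$th piece, then reordering the agents does not help either.

## 6 Conclusion

For local valuations, agreement about signs is enough for a connected equitable division, whatever the number of agents. This places the nonnegative case and the identical case under one theorem with an elementary proof. Externalities separate the two cases. They are harmless for nonnegative valuations, but under general sign agreement they can destroy existence exactly when the number of agents is not a prime power.

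Several questions remain. The SAA condition is sufficient, and we have not characterized all sign patterns of local valuations that force an equitable division. It would also be interesting to know whether Theorem 2 survives limited externalities, for example when each agent also cares about her two neighbors' pieces. Finally, Corollary 3 takes time polynomial in the number of items. We do not know the complexity of the problem when the path is exponentially long and the valuations are given by circuits.
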